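# Burning Money in Public and in Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before playing a finite game of common interest, the players take part in a finite protocol, without chance moves, whose only material effect is to add or subtract money. We ask when some protocol makes forward induction, in the ordinal form of Iterative Conditional B-Dominance, select the efficient profile. If the game is symmetric and the protocol is public, this is possible exactly when fixing one player at the efficient action makes the rest of the game solvable by iterated B-dominance. In that case it is enough to let one player burn money. We also determine exactly which players can be fully informed, allowing arbitrary information for the others, in: *(i)* symmetric games with complementarities; *(ii)* stag hunts with arbitrary monotone technologies. In the minimum-effort game, selection is possible if and only if at most two players are fully informed. In a stag hunt where everyone needs all her neighbors in a graph, it is possible if and only if the fully informed players induce a disjoint union of stars.

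> *"[…] the option alone suffices."* (Ben-Porath and Dekel, 1992, Abstract)

## 1. Introduction

### 1.1 Motivation & Results

Money burning is one of the best-known applications of forward induction (Kohlberg and Mertens, 1986). Suppose that Ann can publicly destroy money before playing a coordination game with Bob. Then she obtains her favorite equilibrium, and she destroys nothing (van Damme, 1989; Ben-Porath and Dekel, 1992). Guarino (2023, Section 6.3) shows that this conclusion needs no knowledge of risk attitudes. It follows from Iterative Conditional B-Dominance (ICBD), which uses only the players' rankings of outcomes.

That result concerns two players and one particular pre-play stage. Coordination failure, however, is mainly a problem of larger groups (Van Huyck, Battalio and Beil, 1990), and groups can do much more before they play than let one member burn money. This leads to our question:

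> *if we are free to design any pre-play interaction with monetary stakes, when can forward induction be made to select the efficient outcome, and who can be allowed to watch?*

We call such an interaction a *protocol*. It can be any finite dynamic game with perfect recall and no chance moves, so it may include messages, auctions, bets, fines and side payments. Its payments depend only on the moves made in it, and they are added to the payoffs of a *base game* that is always played afterwards. The base game is finite and of common interest, with efficient profile $a^*$. Its *critical mass* $\kappa$ is the least number of players who must be fixed at $a^*$ for iterated B-dominance to bring everybody else there.

We prove three theorems.

- **Public protocols (Theorem 1).** In a symmetric base game, some publicly observed protocol selects $a^*$ if and only if $\kappa\le 1$. In that case one burner suffices. So no public protocol solves a symmetric game that the original money-burning game leaves unsolved. In the three-player unanimity stag hunt, every action profile survives ICBD after every public protocol.
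- **The number of uninformed players (Theorem 2).** In a symmetric base game with complementarities, $a^*$ can be selected if and only if at least $\kappa-1$ players may be kept less than fully informed.
- **Their identity (Theorem 3).** In stag hunts, which need not be symmetric, a combinatorial condition describes exactly the sets of players who can be fully informed.

Whenever selection is possible in these theorems, it is achieved by letting some players burn their own money in turn, and no money is burnt.

The main work lies in the impossibility statements, which cover all protocols. Forward induction is not monotone, so we cannot simply exhibit an inefficient equilibrium together with punishments for deviations. Every deviation is itself a signal and may make its punishment incredible. We prove a lifting lemma that controls this effect for all elimination orders at once.

### 1.2 Related Literature

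The closest works are Ben-Porath and Dekel (1992), Shimoji (2002) and Guarino (2023), which study given money-burning games by iterated dominance. The working paper Ben-Porath and Dekel (1988) also treats players whose objectives coincide. To our recollection, the device of burners who do not see later burns goes back to that paper, and we claim no novelty for it. What is new here is the converse over all protocols, and hence the exact thresholds.

Hurkens (1996) obtains positive results for $n$ players by selecting sets that are closed under rational behavior. Theorem 1 shows that ICBD does not deliver such results. Two ways in which forward induction can be disrupted are already known: counter-signals (Ben-Porath and Dekel, 1992) and public randomization (Gul and Pearce, 1996). Neither rules out a better-designed protocol.

We use the order independence theorem of Chen and Micali (2013), and the link between B-dominance and extreme risk aversion found by Gafarov and Salcedo (2015) and Weinstein (2016). Our comparison of elimination procedures, by induction on the subgames that follow deviations, is inspired by Perea (2018) and Catonini (2020).

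### 1.3 Synopsis

Section 2 sets out the framework. Section 3 treats public protocols, and Section 4 treats protocols that withhold information. Section 5 contains applications, and Section 6 discusses the assumptions. All proofs are in Appendix A.

## 2. Game-Theoretical Framework

### 2.1 Base Games

A *base game* $B$ has a finite set $I$ of $n\ge2$ players, finite action sets $A_j$, and monetary payoffs $v_j:A\to\mathbb R$. We assume *common interest*: there is a profile $a^*$ such that, for all $j$ and $a$,
$$v_j(a)\le v_j(a^*)=0,\qquad\text{with strict inequality if } a_j\ne a_j^*.$$
The game is *symmetric* if the players have the same actions, the $a_j^*$ coincide, and payoffs are invariant under relabeling the players.

A row of a payoff matrix is *B-dominated* if, on every nonempty set of columns, some row weakly dominates it (Börgers, 1993). Columns are profiles of the opponents. We allow arbitrary sets of columns, as is appropriate for correlated beliefs.

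For $L\subseteq I$, let $B_L$ be the game among $I\setminus L$ in which the members of $L$ are fixed at $a^*$. Let $Q(L)\subseteq A$ consist of the profiles that equal $a^*$ on $L$ and survive iterated B-dominance in $B_L$. We always have $a^*\in Q(L)$.

**Definition 2.1 (Critical Mass).** The *critical mass* of $B$ is $\kappa:=\min\{|L| : Q(L)=\{a^*\}\}$.

Note that $\kappa\le n-1$.

### 2.2 Protocols

A *protocol* $\Pi$ is a finite dynamic game among $I$ without chance moves. Simultaneous moves are allowed. Its terminal histories $\tau$ are called *transcripts*, and they carry arbitrary payments $\pi_j(\tau)\in\mathbb R$. The protocol also specifies what each player knows about the transcript when it ends.

In the game $\Gamma=\Pi\circ B$, which we require to have perfect recall, the players first go through $\Pi$ and then choose simultaneously in $B$. Player $j$ ranks the outcomes $(\tau,a)$ by $\pi_j(\tau)+v_j(a)$. ICBD uses only this ranking.

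A player is *informed* if all her information sets in $\Gamma$ are singletons. A protocol is *public* if all players are informed.

### 2.3 Iterated Dominance

Strategies are plans of action. For a product set $R$ of strategies and an information set $H$ of player $j$, let $R_j(H)$ and $R_{-j}(H)$ be the strategies and the opponents' profiles in $R$ that allow $H$. We say that $s_j$ is *conditionally B-dominated* in $R$ if it is B-dominated in some nonempty matrix $R_j(H)\times R_{-j}(H)$ in which it is a row. ICBD starts from all strategies and, in each round, removes all those that are conditionally B-dominated.

**Definition 2.2 (Selection).** A protocol *selects* $a^*$ if every outcome $(\tau,a)$ that survives ICBD in $\Pi\circ B$ has $a=a^*$.

We use the utility functions $u_\lambda(x):=-\operatorname{sign}(\lambda)\,e^{-\lambda x}$, for $\lambda\neq0$, as a tool. The following facts are known (see Weinstein, 2016).

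**Lemma 2.1.** *Fix a finite matrix of monetary payoffs, and evaluate beliefs over its columns with $u_\lambda$.*

1. *A best reply to a belief is not B-dominated.*
2. *If $\lambda$ is large, every row that is not B-dominated is a best reply to some belief.*
3. *If $-\lambda$ is large, every best reply to a belief is a best reply to a single column.*

By Pearce (1984, Lemma 3), a row is a best reply to some belief if and only if no mixture of rows strictly dominates it. So, for large $\lambda$, iterated B-dominance in $B_L$ is iterated strict dominance, which does not depend on the order of deletion. In particular, $Q(L)$ shrinks as $L$ grows. Moreover, each action in $Q_j(L)$ is a best reply in $A_j$ to a belief on $Q_{-j}(L)$.

Now fix Bernoulli utilities in $\Gamma$. An *elimination order* starts from all strategies. At each step it removes from the current set $R$ some strategies that are strictly dominated by a mixture in some nonempty matrix $R_j(H)\times R_{-j}(H)$. The order is *complete* if it continues until there are none, and *maximal* if it always removes all of them. We rely on two published results.

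**Remark 2.1 (Chen and Micali, 2013).** *In a finite game with perfect recall and no chance moves, all complete elimination orders lead to the same nonempty set of terminal histories.*

**Remark 2.2 (Battigalli, 1997; Shimoji and Watson, 1998).** *The maximal order coincides with Strong Rationalizability. In particular, it retains $s_j\in R_j$ exactly when the following holds at each information set $H$ of $j$ allowed by $s_j$ and $R_{-j}$: among all strategies allowing $H$, the strategy $s_j$ is a best reply to some belief on $R_{-j}(H)$.*

The *point reduction* of $\Gamma$ is defined by the same retention rule, with beliefs restricted to single profiles.

**Lemma 2.2.**

1. *Let $\lambda$ be large. If some elimination order for $u_\lambda$ reaches a set with a single outcome, then that is the only outcome of ICBD.*
2. *The point reduction has a nonempty limit, and all its outcomes survive ICBD.*

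## 3. Public Protocols

In a symmetric game, $Q(\{i\})=\{a_i^*\}\times D^{n-1}$ for a set of actions $D$ that does not depend on $i$. These are the actions that remain possible once one player is known to aim for $a^*$. The set $D$ is a singleton exactly when $\kappa\le1$.

**Theorem 1.** *Let $B$ be a symmetric game of common interest.*

1. *Every public protocol has a transcript $\tau$ such that $(\tau,a)$ survives ICBD for all $a\in D^n$.*
2. *If $\kappa\le 1$, a public protocol in which a single player can burn money selects $a^*$, and nothing is burnt.*

*Hence some public protocol selects $a^*$ if and only if $\kappa\le1$.*

**Example 1 (Unanimity Stag Hunt).** Each player either hunts or stays home. Staying home pays $-1$. Hunting pays $0$ if everybody hunts, and $-2$ otherwise.

With two players, let Ann have the option of burning $1/2$. Burning and staying home is dominated, so burning signals that she will hunt, and Bob follows. She can thus secure $-1/2$. This rules out staying home without burning, and then both players hunt at no cost.

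With three players, Ann's signal leaves Bob and Carol with a stag hunt of their own. We might let Bob burn next. But if Ann sees how much he burns, her signal shows only that she will hunt after *some* move of his.

A designer can repair this defect. Let Ann, and then Bob, choose In or Out. Out ends the protocol and pays $1/2$ to the player who chooses it, and Bob's Out also fines Ann heavily. The transcript (In, In) now signals that both will hunt, so Carol hunts too. Yet Out is also followed by the stag hunt. Ann may hope to obtain $1/2$ by choosing it, so it is never eliminated.

Theorem 1 says that every repair fails. Here $D$ contains both actions, so all eight action profiles survive after any public protocol. ⋄

The proof first solves the protocol on its own, with the payments as payoffs. It then shows that this solution persists when the base game is appended, with one player confident of $a^*$ and the others unconvinced. To sustain the solution, deviations must be deterred.

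Let $w\le0$ be the lowest best-reply payoff of a player whose opponents choose in $D$. The key fact is the following. Suppose that a player would give up a protocol, taken on its own, for a sure amount $r$. Then she can be held to $r+w$ when the base game is appended, even though her entry is read as a signal. We prove this by induction on the length of the protocol.

## 4. Withholding Information

### 4.1 Sequential Burning

A player who learns nothing after she burns must choose one base action for all later developments. Her signal is therefore unconditional. Informed players can also help, provided that each of them becomes sure of her efficient payoff by leading.

**Definition 4.1 (Ladder).** A *ladder* over $M\subseteq I$ is a list of distinct players $j_1,\dots,j_K\notin M$, with $K\ge0$, that satisfies two conditions. Writing $L_\ell:=M\cup\{j_1,\dots,j_\ell\}$:

- $v_{j_\ell}=0$ on $Q(L_\ell)$, for $\ell=1,\dots,K$;
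- $Q(L_K)=\{a^*\}$.

A ladder defines a *sequential burning* protocol. First the members of $M$ burn in turn, each seeing the earlier burns and nothing later. Then $j_K,\dots,j_1$ burn, in this order. All players outside $M$ are informed. Burns are chosen from $\{0,\varepsilon,\dots,N\varepsilon\}$, where
$$0<\varepsilon<\delta:=\min\{-v_j(a): j\in I,\ a_j\ne a_j^*\},\qquad N\varepsilon\ge\Delta:=\max_{j,a}|v_j(a)|.$$

**Proposition 1.** *In any game of common interest with a ladder over $M$, sequential burning has a unique ICBD outcome: nobody burns, and $a^*$ is played.*

The next two theorems show that, in two classes of games, no protocol does better.

### 4.2 Symmetric Games with Complementarities

We say that $B$ has *complementarities* if each $A_j$ is linearly ordered with top $a_j^*$, and each $v_j$ is supermodular on $A$ and nondecreasing in $a_{-j}$.

**Theorem 2.** *Let $B$ be a symmetric game of common interest with complementarities, and let $M\subseteq I$. There is a protocol that selects $a^*$ and keeps every player outside $M$ informed if and only if $|M|\ge\kappa-1$. Sequential burning then suffices.*

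Nothing is assumed about what the members of $M$ observe.

### 4.3 Stag Hunts

In a *stag hunt*, each player $j$ hunts or stays home, and $a^*$ is the profile in which all hunt. Staying home pays $-c_j<0$. Hunting pays $0$ if the set of hunters *suffices for* $j$, and less than $-c_j$ otherwise. Whether a set $X$ suffices for $j$ depends only on $X\setminus\{j\}$. Supersets of sufficient sets suffice, and $I$ suffices for everybody.

Let $\operatorname{cl}(X)$ be the smallest superset of $X$ that contains every player for whom it suffices. Thus $\operatorname{cl}(X)$ is the result of the cascade started by $X$.

**Definition 4.2 (Stalled Set).** A set $X\subsetneq I$ is *stalled* if there is no $j\notin X$ such that $\operatorname{cl}(X\cup\{j\})$ suffices for $j$.

In words, no outsider can make her own hunt succeed by joining $X$.

**Theorem 3.** *Let $B$ be a stag hunt, and let $M\subseteq I$. There is a protocol that selects $a^*$ and keeps every player outside $M$ informed if and only if no stalled set contains $M$. Sequential burning then suffices.*

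## 5. Applications

### 5.1 On Minimum Effort and Quorums

In the *minimum-effort game*, efforts are chosen from a common finite set of at least two numbers. Up to a constant, $v_j(a)=\alpha\min_k a_k-\beta a_j$, with $\alpha>\beta>0$. A stag hunt has *quorum* $\rho\in\{2,\dots,n\}$ if a hunter succeeds exactly when at least $\rho$ players hunt. Its payoffs may differ across players.

**Corollary 1.** *In the minimum-effort game, $a^*$ can be selected with a given set of players informed if and only if that set has at most two members. In a stag hunt with quorum $\rho$, the bound is $n-\rho+2$.*

### 5.2 On Networks

Given an undirected graph on $I$, consider a stag hunt in which a hunter succeeds exactly when all her neighbors hunt. We count isolated vertices and single edges as stars.

**Corollary 2.** *In this game, $a^*$ can be selected with a given set of players informed if and only if that set induces a disjoint union of stars.*

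So one triangle, or one path on four vertices, among the informed players defeats every protocol.

The corollary also shows that Theorem 1 needs its symmetry assumption. If the graph consists of two disjoint edges, then $\kappa=2$, yet two public burners select $a^*$.

## 6. Discussion

### 6.1 On Risk Attitudes

Theorems 2 and 3 remain true if ICBD is replaced by Strong Rationalizability, for any Bernoulli utilities consistent with the rankings.

For necessity, a strategy that is strictly dominated under some utility is not a best reply to any single profile. By Lemma 2.1(3), it is then strictly dominated under $u_\lambda$ for $-\lambda$ large, so the proof of Lemma 2.2(2) applies.

For sufficiency, the deletions needed in the proof of Proposition 1 can be made by strict dominance among pure strategies. This is immediate for stag hunts. For games with complementarities, it follows from the theorem of Milgrom and Roberts recalled in Section A.5.

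### 6.2 On the Scope of the Results

Our protocols cannot excuse anybody from the base game. A player who can walk away with a sure payoff has an option without the upside that sustains Out in Example 1. The entry auctions of Van Huyck, Battalio and Beil (1993) provide such an option, so our results do not apply to them.

We also exclude chance moves, and we assume that payments enter the rankings additively. For asymmetric games other than stag hunts, we prove a sufficient condition for selection (Proposition 1) and an obstruction to public selection (Proposition A.1), but no characterization.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Let $\eta$ be the least positive difference between entries of the matrix $v$. If there is none, the lemma is trivial.

(1) A best reply is not weakly dominated on the support of the belief.

(2) Suppose that row $s$ is not weakly dominated on the set of columns $C$. Give each $c\in C$ the probability $e^{\lambda v(s,c)}/Z$, where $Z$ is the normalizing constant. Then $s$ has expected utility $-|C|/Z$. Any row that differs from $s$ on $C$ is worse in some column of $C$, so it has expected utility at most $-e^{\lambda\eta}/Z$. It suffices that $e^{\lambda\eta}$ be at least the number of columns.

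(3) Suppose that $s$ is a best reply to no column. Once $e^{-\lambda\eta}$ exceeds the number of rows, the uniform mixture of all rows strictly dominates $s$. ∎

**Proof of Lemma 2.2.** Choose $|\lambda|$ large enough for all submatrices of $\Gamma$.

(1) By Lemma 2.1(1)–(2), ICBD is the maximal order for $u_\lambda$. Complete the given order and apply Remark 2.1.

(2) Take $\lambda<0$. By Remark 2.2 and Lemma 2.1(3), the point reduction is the maximal order for $u_\lambda$. By Lemma 2.1(1), ICBD is an elimination order for $u_\lambda$. Completing it can only remove outcomes, and by Remark 2.1 the completion has the same outcomes as the point reduction. ∎

### A.2 Proof of Proposition 1

By Lemma 2.2(1), it is enough to construct a suitable elimination order for large $\lambda$. Each step deletes a move at an information set, that is, all strategies that use this move. We never delete a zero burn or an action $a_j^*$.

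We define a routine for each history $h$ of burns, by backward induction. When the routine starts, three conditions hold:

- $h$ is still reached;
- the members of $M$ who have already burnt have only $a^*$ left after $h$;
- no other move at or after $h$ has been deleted.

The routine deletes only moves at or after $h$. When it ends, the only transcript reachable from $h$ is $(h,0,\dots,0)$. The base profiles left there are $Q(L_0)$ if $h$ is a transcript, $Q(L_\ell)$ if $j_\ell$ moves at $h$, and $\{a^*\}$ if a member of $M$ moves at $h$.

If $h$ is a transcript, we run iterated dominance there among the informed players. This leaves $Q(L_0)$.

Otherwise, let $j$ move at $h$. For $b=N\varepsilon,\dots,\varepsilon,0$ in turn, we proceed as follows.

- If $j\in M$, delete her base actions other than $a_j^*$ after $(h,b)$. Then run the routine at $(h,b)$. Since $Q(L_K)=\{a^*\}$, only $a^*$ is left on the resulting path.
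- If $j=j_\ell$, first run the routine at $(h,b)$. This leaves $Q(L_{\ell-1})$ at the transcript $(h,b,0,\dots,0)$. Delete her actions other than $a_j^*$ there, and continue iterated dominance there among the players outside $L_\ell$. The earlier deletions at this transcript are also valid in $B_{L_\ell}$, so we are left with $Q(L_\ell)$.

In both cases, once $b$ has been treated, burning $b$ and playing $a_j^*$ gives $j$ exactly $-b$.

The deletions of $j$'s base actions are justified by strict dominance at $h$. Indeed, a deleted strategy yields at most $-b-\delta$. If $b=N\varepsilon$, burning nothing yields at least $-\Delta>-b-\delta$. If $b<N\varepsilon$, burning $b+\varepsilon$ and playing $a_j^*$ yields $-b-\varepsilon>-b-\delta$.

After $b=0$ has been treated, $j$ can obtain $0$ for sure, so we delete all positive burns at $h$. Running the routine at the initial history proves the proposition. ∎

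### A.3 Procedures & Lifting

In this section, $G$ is a finite game with observable actions and monetary payoffs. Its initial history is $h^0$, and $G_h$ is the subgame at $h$. A *continuation* at $h$ is a strategy of $G_h$. If $s_j$ allows $h$, then $s_j|h$ is the continuation it induces. The set $R_j|h$ collects the continuations of the members of $R_j$ that allow $h$, and $R_{-j}|h:=\prod_{k\neq j}R_k|h$.

We work in one of two modes.

- In *point mode*, a belief is a single profile of the opponents.
- In *$\lambda$-mode*, a belief is any distribution over such profiles, and random payoffs are evaluated by their certainty equivalents under $u_\lambda$.

In both modes, adding a constant to a payoff adds the same constant to its evaluation. The *value* of a belief at $h$ is the evaluation of a best reply to it among all continuations at $h$. When no history is mentioned, we mean $h^0$.

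**Definition A.1 (Procedure).** Let $i$ be a player and let $t\in[-\infty,\infty)$. An *$(i,t)$-procedure* on $G$ is a family of sets $Y_j^m(h)$ of continuations, decreasing in $m\geq 0$, where $Y_j^0(h)$ contains all continuations. With $R_j^m:=Y_j^m(h^0)$, it satisfies the following conditions.

- **(P1)** If $\sigma\in Y_j^m(h)$ allows a child $y$ of $h$, then $\sigma|y\in Y_j^m(y)$.
- **(P2)** If $R^m_{-j}|h$ is empty, then $Y_j^{m+1}(h)=Y_j^m(h)$.
- **(P3)** If $\sigma$ is a best reply at $h$ to a belief on $R^m_{-j}|h$, and $\sigma|y\in Y_j^{m+1}(y)$ for every child $y$ that it allows, then $\sigma\in Y_j^{m+1}(h)$. For $(j,h)=(i,h^0)$, this is required only for beliefs of value at least $t$.

The threshold $t$ represents a sure option that $i$ has given up to enter $G$. The word "procedure" alone refers to $t=-\infty$. We record three observations.

First, an $(i,t)$-procedure is an $(i,t')$-procedure for all $t'\ge t$. Also, a procedure in $\lambda$-mode is one in point mode, with the same threshold.

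Second, ICBD is a procedure in every mode. Say that a continuation of $j$ *passes the test of round $m$ at $h$* if $j$ is inactive at $h$, or $R^m_{-j}|h$ is empty, or there is a nonempty subset of $R^m_{-j}|h$ on which no member of $R_j^m|h$ weakly dominates it. Let $Y_j^m(h)$ consist of the continuations that pass the tests of all rounds before $m$, at $h$ and at all later histories they allow. Conditions (P1) and (P2) are clear. Condition (P3) holds because a best reply to a belief on $R^m_{-j}|h$ passes the tests at $h$ of all rounds up to $m$.

Third, any finite initial segment of an $(i,t)$-procedure can be continued by the *maximal rule*. This rule keeps $\sigma\in Y_j^m(h)$ exactly when, at every $h'\succeq h$ that $\sigma$ allows and where $R^m_{-j}|h'\neq\emptyset$, it is a best reply to a belief on $R^m_{-j}|h'$. The belief must have value at least $t$ if $(j,h')=(i,h^0)$. We call the result a *completed* procedure, and we call it the *maximal* procedure if the rule is used from the start. Its *limit* is $\bigcap_mR^m$, which is reached in finitely many rounds.

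**Lemma A.1 (Nonemptiness).** *In an $(i,t)$-procedure, $Y_j^m(h)\ne\emptyset$ whenever $(j,h)\ne(i,h^0)$. If, in some round, every profile in $R^m_{-i}$ has value at least $t$, then $R_i^m\neq\emptyset$ in all rounds.*

*Proof.* Order the profiles of $j$'s opponents so that those surviving longer come first. Let $q^h$ be the first profile that allows $h$. Then $q^h\in R^m_{-j}$ whenever $R^m_{-j}|h\ne\emptyset$. Also, $q^y=q^h$ whenever $q^h$ allows the child $y$ of $h$.

Choose $j$'s moves by backward induction, making the move at each $h$ optimal against $q^h$. The resulting continuation at $h$ is a best reply to $q^h$. By (P2) and (P3), it belongs to $Y_j^m(h)$ for all $m$. For $(j,h)=(i,h^0)$ this needs $q^{h^0}$ to have value at least $t$, which the last hypothesis ensures. ∎

**Definition A.2.** Player $i$ *abandons $G$ at $t$* if some point-mode $(i,t)$-procedure has $R_i^m=\emptyset$ for some $m$. In a given mode, $G$ *deters $i$ at $t$* if, for every $(i,t)$-procedure and every $m$, some belief on $R^m_{-i}$ has value at most $t$.

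Abandonment at $t$ implies abandonment at every higher threshold. Deterrence in point mode implies deterrence in $\lambda$-mode.

Next, fix an $(i,t)$-procedure and a nonempty product set $F$ of strategies. Let $\mathcal H$ be the set of histories that $F$ allows. An *exit* is a history outside $\mathcal H$ whose parent is in $\mathcal H$. It is an exit *of $j$* if $F_{-j}$ allows it.

Let $F_j^m$ consist of the strategies that agree on $\mathcal H$ with some member of $F_j$ and whose continuation at each exit $x$ they allow lies in $Y_j^m(x)$. By Lemma A.1, these sets are nonempty.

The next lemma says that, after a unilateral exit, the procedure treats the deviator as a player who has given up a sure option.

**Lemma A.2 (Exits).** *Suppose that $F^m\subseteq R^m$ for all $m\le\bar m$. Let $h\in\mathcal H$, let $x\succ h$ be an exit of $j$, and let $z\in\mathbb R$, with $z\ge t$ if $(j,h)=(i,h^0)$. Assume the following for each $m<\bar m$.*

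- *(a) Some $s_j\in R_j^{m+1}$ allows $h$. At each $h'\prec h$, it is a best reply to a belief on profiles in $R^m_{-j}$ that allow $h'$ but not $h$. This belief has value at least $t$ if $(j,h')=(i,h^0)$.*
- *(b) Some belief on profiles in $F^m_{-j}$ that allow $x$ gives at most $z$ to every continuation at $h$ that does not allow $x$.*

*Then $R_k^m|x=Y_k^m(x)$ for $k\ne j$ and $m\le \bar m$. Moreover, the sets $Y_k^m(h')$ for $k\in I$ and $h'\succeq x$, with $Y_j^m(x)$ replaced by $R_j^m|x$, form rounds $0,\dots,\bar m$ of a $(j,z)$-procedure on $G_x$.*

*Proof.* For $k\neq j$, the set $F_k$ allows $x$. Hence $F_k^m\subseteq R_k^m$ and (P1) give the equality. All conditions of Definition A.1 are then inherited, except (P3) for $j$ at $x$.

Let $m<\bar m$. Let $\sigma$ be a best reply at $x$ to a belief $\nu$ on $R^m_{-j}|x$ of value at least $z$, with its continuations at children in $Y_j^{m+1}$. We must show that $\sigma\in R_j^{m+1}|x$.

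Change $s_j$ from $h$ onwards. It now follows the path to $x$ and continues there with $\sigma$. At every other child $y$ that it allows along this part of the path, it continues with a member of $Y_j^{m+1}(y)$.

Take the belief in (b), and replace the opponents' continuations at $x$ by an independent draw from $\nu$. The new belief is still on $F^m_{-j}\subseteq R^m_{-j}$. Against it, our strategy obtains at least $z$. Strategies that leave the path between $h$ and $x$ obtain at most $z$, and those that reach $x$ do no better than $\sigma$. So our strategy is a best reply at every history from $h$ to $x$.

Before $h$, it remains a best reply to the beliefs in (a), since these exclude $h$. Its continuations at children off the path to $h$ are unchanged, so they lie in $Y_j^{m+1}$ by (P1). Applying (P3) along the path, from $x$ back to $h^0$, shows that the strategy belongs to $R_j^{m+1}$. ∎

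We now regard a public protocol $\Pi$ as a game in its own right, with payoffs $\pi$. The next lemma lifts its solution to $\Pi\circ B$. The proof also applies when there is no base game: omit the last stage and set $w_j=w^+=0$.

**Lemma A.3 (Lifting).** *Fix a mode. Let $F$ be the limit of a completed point-mode $(i,\theta)$-procedure on $\Pi$, with $F_i\ne\emptyset$. Let $Q\subseteq A$ be a nonempty product set, and let the numbers $w_j$ and $w^+$ satisfy the following conditions.*

- ***(L1)** For each $j$, some belief on $Q_{-j}$ has value at most $w_j$ in $B$. Each $a_j\in Q_j$ is a best reply to a belief on $Q_{-j}$ whose value is at least $w_j$, and also at least $w^+$ if $j=i$.*
- ***(L2)** For all $x\ne h^0$ in $\Pi$, all $j$ and all $r$: if $j$ abandons $\Pi_x$ at $r$, then $\Pi_x\circ B$ deters $j$ at $r+w_j$.*

*Let $t\le\theta+w^+$. Then, in every round $m$ of every $(i,t)$-procedure on $\Pi\circ B$:*

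1. *$R^m$ allows $(\tau,a)$ for every transcript $\tau$ allowed by $F$ and every $a\in Q$;*
2. *if $r\ge\theta$ and some $q\in F_{-i}$ has value at most $r$ in $\Pi$, then some belief on $R^m_{-i}$ has value at most $\max\{t,r+w_i\}$.*

*Proof.* Let $\mathcal H$ be the set of histories of $\Pi$ that $F$ allows. Take $p_j\in F_j$ and a history $h\in\mathcal H$ that $p_j$ allows. As $F$ is the limit of a completed procedure, we can choose $q(p_j,h)\in F_{-j}$ that allows $h$ and to which $p_j$ is a best reply at $h$. If $(j,h)=(i,h^0)$, we choose it with value at least $\theta$.

We make these choices from $h^0$ forwards, and we keep the choice made at the parent whenever it allows $h$. Call $h$ *fresh* for $p_j$ if $h=h^0$ or a new choice is made at $h$. If $h$ is fresh, no profile chosen at an earlier history allows $h$.

A *situation* of $j$ is a triple $(h,q,r)$ such that:

- $h$ is fresh for some $p_j\in F_j$;
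- $q\in F_{-j}$ allows $h$ and has value at most $r$ there;
- $r\ge\theta$ if $(j,h)=(i,h^0)$.

*Step 1: in a situation $(h,q,r)$, player $j$ abandons $\Pi_x$ at $r$ for every exit $x\succ h$ allowed by $q$.*

Let $(P^m)$ be the given procedure on $\Pi$, and form the sets $F^m$ from it. A member of $F_j^m$ that agrees with $p_j$ on $\mathcal H$ is a best reply to the same profiles $q(p_j,\cdot)$ as $p_j$, because play against them stays in $\mathcal H$. Hence $F^m\subseteq P^m$ by (P3).

Apply Lemma A.2 with $s_j=p_j$, the belief $q$, and $z=r$, taking $\bar m$ so large that $P^{\bar m}=F$. We obtain a $(j,r)$-procedure on $\Pi_x$ in which $j$'s set becomes $F_j|x$. This set is empty, which proves Step 1.

*Step 2: the lifted strategies survive.*

Fix an $(i,t)$-procedure on $\Pi\circ B$. Let $\widehat F_j$ consist of the strategies that follow a member of $F_j$ and then always play in $Q_j$. The nonterminal exits of $\widehat F$ are the exits of $F$. Form the sets $\widehat F^m$ from the fixed procedure.

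For a situation $(h,q,r)$ of $j$, let
$$z:=\begin{cases}\max\{t,\ r+w_i\}&\text{if }(j,h)=(i,h^0),\\ r+w_j&\text{otherwise.}\end{cases}$$
Say that a belief *follows* $q$ if all profiles in its support make the same protocol moves as $q$ on $\mathcal H$. We prove three statements by induction on $m$.

- $(\mathrm A_m)$ We have $\widehat F^m\subseteq R^m$.
- $(\mathrm B_m)$ In each situation $(h,q,r)$ of $j$, some belief on $\widehat F^m_{-j}$ follows $q$ and has value at most $z$ at $h$.
- $(\mathrm C_m)$ Let $s_j\in\widehat F_j^{m+1}$ make the protocol moves of $p_j\in F_j$ on $\mathcal H$. At each $h\in\mathcal H$ that it allows, $s_j$ is a best reply to a belief on $\widehat F^m_{-j}$ that follows $q(p_j,h)$. This belief has value at least $t$ if $(j,h)=(i,h^0)$.

Statement $(\mathrm A_0)$ is trivial. Assume $(\mathrm A_m)$ for $m\le\bar m$, and $(\mathrm B_m)$ and $(\mathrm C_m)$ for $m<\bar m$.

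To prove $(\mathrm B_{\bar m})$, take a situation $(h,q,r)$ and an exit $x\succ h$ of $F$ allowed by $q$. Lemma A.2 applies to $\widehat F$: condition (a) follows from $(\mathrm A_{m+1})$, $(\mathrm C_m)$ and the freshness of $h$, and condition (b) follows from $(\mathrm B_m)$. So the play after $x$, up to round $\bar m$, begins a $(j,z)$-procedure on $\Pi_x\circ B$.

By Step 1, $j$ abandons $\Pi_x$ at $r$, and hence at $z-w_j\ge r$. By (L2), some belief $\nu_x$ on $\prod_{k\ne j}Y_k^{\bar m}(x)$ has value at most $z$.

Now build a belief that follows $q$. At each such exit $x$, the opponents continue according to $\nu_x$. After each transcript in $\mathcal H$ that $q$ allows, they play according to a belief on $Q_{-j}$ of value at most $w_j$. These draws are independent, and the remaining choices are filled in arbitrarily within $\widehat F^{\bar m}_{-j}$.

Against this belief, any continuation at $h$ leads with certainty either to one such exit or to one transcript $\tau\in\mathcal H$ with $\pi_j(\tau)\le r$. It therefore yields at most $z$. This proves $(\mathrm B_{\bar m})$.

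To prove $(\mathrm C_{\bar m})$, let $h$ be fresh for $p_j$. Put $q=q(p_j,h)$, let $\tau$ be the transcript reached by $(p_j,q)$, and put $r=\pi_j(\tau)$. Then $(h,q,r)$ is a situation. In the belief just built, replace the play after $\tau$ by the belief from (L1) that justifies the action of $s_j$ there.

Now $s_j$ obtains at least $r+w_j$. If $(j,h)=(i,h^0)$, it also obtains at least $\theta+w^+\ge t$. So it obtains at least $z$. Continuations that avoid $\tau$ obtain at most $z$, and those that reach $\tau$ do no better than $s_j$.

Thus $s_j$ is a best reply at every history from $h$ to $\tau$. These are exactly the histories at which the choice made at $h$ is kept, so $(\mathrm C_{\bar m})$ follows.

Finally, $(\mathrm C_{\bar m})$, $(\mathrm A_{\bar m})$ and (P3) give $(\mathrm A_{\bar m+1})$, which closes the induction.

Conclusion 1 follows from $(\mathrm A_m)$. Conclusion 2 follows from $(\mathrm B_m)$ in the situation $(h^0,q,r)$. ∎

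A first consequence is a form of order independence.

**Lemma A.4.** *In point mode, $G$ deters $i$ at $t$ in each of the following cases:*

1. *$i$ abandons $G$ at $t$;*
2. *in every round of the maximal $(i,t)$-procedure, some profile in $R^m_{-i}$ has value at most $t$.*

*Proof.* We use Lemma A.3 with $\Pi=G$, no base game, and $\theta=t$.

(1) Argue by induction on the length of $G$, so that (L2) holds by the induction hypothesis. Suppose that $G$ does not deter $i$ at $t$. Then, in some round of some $(i,t)$-procedure, all profiles in $R^m_{-i}$ have value above $t$. Complete that procedure from this round on. By Lemma A.1, its limit has $F_i\ne\emptyset$. By Lemma A.3(1), no $(i,t)$-procedure ever empties $i$'s set. So $i$ does not abandon $G$ at $t$.

(2) Let $F$ be the limit of the maximal procedure. If $F_i=\emptyset$, apply part (1). Otherwise apply Lemma A.3(2) with $r=t$; condition (L2) holds by part (1). ∎

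### A.4 The Obstruction

Write $V_j(a_{-j}):=\max_{a_j}v_j(a_j,a_{-j})$. Call $B$ *regular* if the following holds. Whenever $a_j\ne a_j^*$ is a best reply to $a_{-j}$, and $a''_{-j}$ is obtained from a profile $a'_{-j}$ by switching to $a^*$ some set $U$ of players on which $a'$ agrees with $a$, we have
$$V_j(a''_{-j})\le V_j(a'_{-j})-v_j(a).\tag{A.1}$$

Stag hunts are regular, because there $v_j(a)=-c_j$ and $V_j$ takes values in $[-c_j,0]$.

Games with complementarities are also regular. In these games $V_j$ is nondecreasing, and it is supermodular because maximization preserves supermodularity (Topkis, 1998). The gain from switching $U$ is therefore largest when all other opponents play $a^*$. Hence the gain is at most $0-V_j(a_U,a^*_{I\setminus(U\cup\{j\})})\le -V_j(a_{-j})=-v_j(a)$.

**Lemma A.5 (Switching).** *Let $(R^m)$ be either the maximal point-mode $(i,t)$-procedure on $\Pi\circ B$ with $\Pi$ public, or the point reduction of $\Pi\circ B$ with $B$ regular. Then $R_j^m$ is closed under changing the base action at one information set to $a_j^*$.*

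*Proof.* We use induction on $m$. Let $s_j\in R_j^{m+1}$, and let $s_j'$ be obtained by changing an action $a_j\ne a_j^*$ at the information set $J$. By induction, $s_j'\in R_j^m$.

Consider a history or information set at which the retention rule is applied. Let $s_{-j}\in R^m_{-j}$ be the profile to which $s_j$ is a best reply there. If the resulting play avoids $J$, then $s_j'$ is also a best reply.

Otherwise play ends at some $(\tau,a)$ with $\tau\in J$, and $a_j$ is a best reply to $a_{-j}$. Switch each opponent to $a^*$ at her information set containing $\tau$. By induction, the new profile is in $R^m_{-j}$. Against it, $s_j'$ obtains $\pi_j(\tau)$. This is at least the old payoff, and no strategy reaching $\tau$ obtains more.

Consider a deviation that reaches $\tau'\ne\tau$, where it faced $a'_{-j}$ before the switch. The optimality of $s_j$ gives
$$\pi_j(\tau')+V_j(a'_{-j})\le\pi_j(\tau)+v_j(a).$$
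If $\Pi$ is public, the switch changes nothing at $\tau'$. In general it affects only opponents who cannot distinguish $\tau'$ from $\tau$, and for these $a'$ agrees with $a$, so (A.1) applies. In either case the deviation yields at most $\pi_j(\tau)$. Hence $s_j'\in R_j^{m+1}$. ∎

**Lemma A.6.** *Let $\Pi$ be public. If $i$ abandons $\Pi$ at $t$, then $\Pi\circ B$ deters $i$ at $t$ in every mode.*

*Proof.* Take the maximal point-mode $(i,t)$-procedure on $\Pi\circ B$. For a continuation $p$ of $\Pi$, let $p^*$ follow $p$ and then always play $a^*$. We claim that the sets $\{p:p^*\in Y_j^m(h)\}$ form a point-mode $(i,t)$-procedure on $\Pi$.

Condition (P1) is inherited. By Lemma A.5, the new sets allow the same protocol histories as the sets $R_j^m$, which gives (P2). If $p$ is a best reply to $q$ in $\Pi$, then $p^*$ is a best reply to $q^*$ in $\Pi\circ B$, with the same value. This gives (P3).

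By Lemma A.4(1), each round of the new procedure contains a profile $q$ of value at most $t$. Then $q^*\in R^m_{-i}$ also has value at most $t$, and Lemma A.4(2) applies. ∎

**Proposition A.1 (Obstruction).** *Fix a mode and a game $B$ of common interest. For each $i$, let $Q^i\ni a^*$ be a product set with $Q_i^i=\{a_i^*\}$, in which every $a_j\in Q_j^i$ is a best reply to a belief on $Q^i_{-j}$. Let $w_j^i$ be the least value for $j$ of a belief on $Q^i_{-j}$. Assume that*
$$w_j^i\ge w_j^j\qquad\text{for all } i,j.\tag{A.2}$$
*Then every public protocol $\Pi$ has a transcript $\tau$ such that every round of every procedure on $\Pi\circ B$ allows $(\tau,a)$, for all $a\in\prod_j\bigcup_iQ_j^i$.*

*Proof.* For each $i$, condition (L1) holds with $Q=Q^i$, $w_j=w_j^i$ and $w^+=0$. We prove the following claim by induction on the length of $\Pi$.

> *If $i$ abandons $\Pi$ at $r$, then $\Pi\circ B$ deters $i$ at $r+w_i^i$.*

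The induction hypothesis gives (L2) for the numbers $w_j^i$. Indeed, if $j$ abandons $\Pi_x$ at $r'$, then by (A.2) she abandons it at $r'+w_j^i-w_j^j$. So she is deterred at $r'+w_j^i$.

Put $t:=r+w_i^i\le r$. If $i$ abandons $\Pi$ at $t$, the claim follows from Lemma A.6.

Otherwise, the maximal point-mode $(i,t)$-procedure on $\Pi$ has a limit $F$ with $F_i\ne\emptyset$. This procedure is also an $(i,r)$-procedure, so by Lemma A.4(1) some $q\in F_{-i}$ has value at most $r$. Apply Lemma A.3(2) with $\theta=t$. In every round of every $(i,t)$-procedure on $\Pi\circ B$, it gives a belief of value at most $\max\{t,r+w_i^i\}=t$. This proves the claim.

Thus (L2) holds for every $\Pi$ and every $i$. Let $F$ be the limit of the maximal point-mode procedure on $\Pi$ with no threshold. It is nonempty by Lemma A.1. Let $\tau$ be a transcript that it allows.

By Lemma A.3(1) with $\theta=t=-\infty$, each $R^m$ allows $(\tau,a)$ for all $i$ and all $a\in Q^i$. Since $R^m$ is a product set, the conclusion follows. ∎

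The last lemma extends the obstruction to protocols with uninformed players.

**Lemma A.7.** *Let $B$ be regular. Suppose that $B_M$ satisfies the hypotheses of Proposition A.1 in point mode, with some $Q^i$ that is not a singleton. Then no protocol that keeps all players outside $M$ informed selects $a^*$.*

*Proof.* Let $(R^m)$ be the point reduction of $\Pi\circ B$. By Lemmas 2.2(2) and A.5, its limit contains strategies $s_M$ for the members of $M$ that always play $a^*$. Fixing $s_M$ leaves a game $\Pi'\circ B_M$ among $I\setminus M$, where $\Pi'$ is public.

For $k\notin M$, let $Y_k^m(h)$ be the set of her continuations at $h$ that pass all tests of the point reduction before round $m$, at $h$ and at all later histories they allow. As $k$ is informed, these sets satisfy (P1)–(P3). They are nonempty by the proof of Lemma A.1, which uses only her own sets.

For each history $h$ of the smaller game, let $Z_k^m(h)$ consist of the restrictions of the members of $Y_k^m(h)$ to that game. We check that these sets form a point-mode procedure. Conditions (P1) and (P2) are inherited.

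For (P3), let $\sigma$ be a best reply at $h$ to the restriction of a round-$m$ profile of the other informed players, and suppose that $\sigma|y\in Z_k^{m+1}(y)$ at each child $y$ that it allows. Extend each $\sigma|y$ to a member of $Y_k^{m+1}(y)$. At the children $y$ excluded by $s_M$, choose any member of $Y_k^{m+1}(y)$. The resulting continuation is a best reply at $h$ to a profile in $R^m_{-k}$ that includes $s_M$. It therefore belongs to $Y_k^{m+1}(h)$, and so $\sigma\in Z_k^{m+1}(h)$.

By Proposition A.1, some outcome with $a\ne a^*$ is allowed in every round of this procedure. It is then an outcome of the point reduction, and it survives ICBD by Lemma 2.2(2). ∎

### A.5 Proofs of Sections 3–5

**Proof of Theorem 1.** (1) Work in $\lambda$-mode with $\lambda$ large, and put $Q^i:=Q(\{i\})$. As noted after Lemma 2.1, each action in $Q^i_j$ is a best reply to a belief on $Q^i_{-j}$. Since $D$ contains the efficient action,
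$$Q^i_{-j}\subseteq D^{n-1}=Q^j_{-j},$$
which gives (A.2). ICBD is a procedure, and $\bigcup_iQ_j^i=D$. So Proposition A.1 gives the result.

(2) If $\kappa\le1$, any single player forms a ladder over $\emptyset$. Apply Proposition 1. ∎

**Proof of Theorem 2.** Suppose that $|M|\ge\kappa-1$. By symmetry, $Q(L)=\{a^*\}$ whenever $|L|\ge\kappa$. So there is a ladder over $M$ with at most one player, and Proposition 1 applies.

Now let $|M|\le\kappa-2$, so that at least three players lie outside $M$. We use Milgrom and Roberts (1990, Theorem 5): in a supermodular game, the profiles that survive iterated strict dominance by pure actions have a least element, and this element is an equilibrium.

For $i\notin M$, the surviving set of $B_{M\cup\{i\}}$ contains the profiles given by $Q(M\cup\{i\})\ne\{a^*\}$. Its least element therefore differs from $a^*$. By symmetry, all the free players choose the same action $d$ in it, and $d$ does not depend on $i$.

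In $B_M$, put $Q_i^i:=\{a_i^*\}$ and $Q_j^i:=\{d,a_j^*\}$ for $j\neq i$. Each of these actions is a best reply to a single profile in $Q^i_{-j}$. Moreover, $Q^i_{-j}\subseteq Q^j_{-j}$, which gives (A.2). Apply Lemma A.7. ∎

**Proof of Theorem 3.** In a stag hunt, hunting is never eliminated by iterated B-dominance. Staying home is eliminated for $j$ exactly when the players already known to hunt suffice for her. Hence, in $Q(L)$, the members of $\operatorname{cl}(L)$ hunt and the others retain both actions.

Suppose that no stalled set contains $M$, and start from $L_0=M$. As long as $X:=\operatorname{cl}(L_{\ell-1})\ne I$, choose $j_\ell\notin X$ such that $\operatorname{cl}(X\cup\{j_\ell\})$ suffices for $j_\ell$. This set equals $\operatorname{cl}(L_\ell)$, so $v_{j_\ell}=0$ on $Q(L_\ell)$. The process ends with $\operatorname{cl}(L_K)=I$. We have built a ladder, and Proposition 1 applies.

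Conversely, let $X\supseteq M$ be stalled. For $i\notin M$, let $Q^i$ be $Q(X\cup\{i\})$, restricted to the players outside $M$. Hunting is a best reply to $a^*$. For a player outside $\operatorname{cl}(X\cup\{i\})$, staying home is a best reply to the profile in which exactly the members of this set hunt.

It remains to check (A.2) in point mode.

- If $j\in X\setminus M$, then $Q^i\subseteq Q^j$, so $w_j^i\ge w_j^j$.
- If $j\notin X$, then $\operatorname{cl}(X\cup\{j\})$ does not suffice for $j$. So $w_j^j=-c_j$, and no belief has a lower value.

Finally, for $i\notin X$ we have $\operatorname{cl}(X\cup\{i\})\ne I$, because $I$ suffices for $i$. So $Q^i$ is not a singleton, and Lemma A.7 applies. ∎

**Proof of Corollary 1.** The minimum-effort game is symmetric, of common interest, and has complementarities. If at least two players are not fixed, then their all choosing the lowest effort is an equilibrium. Hence $\kappa=n-1$, and Theorem 2 applies.

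With quorum $\rho$, a set $X\ne I$ is stalled exactly when $|X|\le\rho-3$. By Theorem 3, selection is possible exactly when $|M|\ge\rho-2$. ∎

**Proof of Corollary 2.** Let $X\ne I$, and consider the graph induced on $I\setminus X$. If it has an isolated vertex, then $X$ is not stalled. Otherwise, for $j\notin X$, the set $\operatorname{cl}(X\cup\{j\})$ consists of $X$, the player $j$, and the players whose only neighbor outside $X$ is $j$. This set suffices for $j$ exactly when her component is a star centered at $j$.

Thus $X$ is stalled if and only if no component of the graph induced on $I\setminus X$ is a star. If the graph induced on $I\setminus M$ has a component that is not a star, then the complement of that component is a stalled set containing $M$. If all its components are stars, the same is true of each of its induced subgraphs, so no stalled set contains $M$. Apply Theorem 3. ∎
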